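\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE\bfseries A Short Convergence Proof for Zeroth-Order Block\\ Smoothed Gradient Descent Ascent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order block smoothed gradient descent ascent (ZOB-SGDA) treats nonconvex problems with black-box constraints by probing one random block of coordinates per iteration. Jin, Zhou, Tang, Song and Gao showed that, for every block size, it reaches an $\epsilon$-stationary point with $\cO(d_x/\epsilon^4)$ queries, where $d_x$ is the number of variables. Their proof, like the first-order analyses behind it, tracks a Moreau envelope and relies on a dual error bound. We give a self-contained proof of about two pages that needs neither. The idea is to track the max-function itself at the averaged iterate. Although this function is nonsmooth, an averaging step decreases it up to terms that the descent ascent step already controls. Three short lemmas then give a drift inequality that holds at every iteration, and summing it proves the theorem under its original hypotheses, with explicit constants.
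\end{abstract}

\section{Introduction}
Many engineering systems can be simulated or measured but not differentiated. Optimizing such a system leads to the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^{d_x}}h(x)\qquad\text{s.t.}\quad c(x)\le 0,
\end{equation}
in which $h:\R^{d_x}\to\R$ and $c:\R^{d_x}\to\R^{d_y}$ may be nonconvex, and a query at $x$ reveals only $h(x)$ and $c(x)$. With the Lagrangian $f(x,y)=h(x)+\ip{y}{c(x)}$ and a bounded box $\Y$ of multipliers, one passes to the nonconvex-concave problem
\begin{equation}\label{eq:minmax}
\min_{x\in\R^{d_x}}\Phi(x),\qquad \Phi(x):=\max_{y\in\Y}f(x,y).
\end{equation}

\citet{jin2025} introduced ZOB-SGDA for \eqref{eq:minmax}. It combines the smoothed gradient descent ascent (GDA) of \citet{zhang2020} with finite differences along $b$ random coordinates. Their main result, Theorem~4.1, bounds the expected stationarity measure of the best of $K$ iterates by $\cO((N/K)^{1/4})$, where $N=d_x/b$. The overall query bound is therefore $\cO(d_x/\epsilon^4)$, even when an iteration makes only two queries.

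The algorithm has three lines, but its analysis takes eleven lemmas, several of which rest on estimates from \citet{zhang2020} and \citet{zhangluo2020}. Much of this effort has one cause. Progress is measured by the Moreau envelope of $\Phi$, whose gradient involves the exact solution of a regularized min-max problem. The algorithm never computes that solution, so the proof has to locate it relative to the iterates. This suggests a question: \emph{can the same rate be proved without ever referring to the solution of the regularized min-max problem?} We show that it can.

\subsection{Main Contributions}
Table~\ref{tab:compare} compares the two proofs.

\begin{table}[htbp]
\centering
\caption{Ingredients of the two proofs of the $\cO((N/K)^{1/4})$ rate}\label{tab:compare}
\renewcommand{\arraystretch}{1.1}
\begin{tabular}{lcc}
\hline
 & \citet{jin2025} & This paper\\ \hline
Function tracked at the averaged iterate & Moreau envelope of $\Phi$ & $\Phi$\\
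Minimax equality and Danskin's theorem & used & not used\\
Lipschitz continuity of solution maps & imported & not used\\
Dual error bound & imported & not used\\
Two cases for the drift of the potential & used & not used\\
Lemmas & 11 & 3\\ \hline
\end{tabular}
\end{table}

\paragraph{A Potential Function Without the Moreau Envelope.}
We replace the envelope in the potential of \citet{zhang2020} by $\Phi$. The change of $\Phi$ under an averaging step follows from three applications of the quadratic bound for smooth functions. Its error term is the gap $\Phi(x_k)-f(x_k,y_k)$ at the current iterate, which concavity bounds in one line. The only auxiliary minimizer left in the proof is that of a smooth, strongly convex function.

\paragraph{The Full Rate with Explicit Constants.}
Theorem~\ref{thm:explicit} is a finite-sample bound that displays every parameter. It yields the theorem of \citet{jin2025} on its whole parameter range (Theorem~\ref{thm:main}), with the same dependence on $K$, $d_x$ and $b$. The proof covers any smooth $f$ that is concave in $y$ and any compact convex $\Y$. The algorithm and the rate are theirs; our contribution is the argument. We do not revisit their slower $\cO(d_x/\epsilon^6)$ bound for the unsmoothed method ZOB-GDA.

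\subsection{Related Work}
\paragraph{Smoothed GDA.}
The closest earlier analysis is that of \citet{zhang2020}, which builds on \citet{zhangluo2020}. Its potential combines a regularized objective, the associated dual function and the Moreau envelope with weights $1,-2,2$. We keep the first two terms and the weights, and our Lemma~\ref{lem:gda} is a condensed form of its primal descent and dual ascent estimates. The envelope-based potential also underlies the work of \citet{yang2022}, \citet{li2025}, \citet{jiang2025} and \citet{jin2025}. \citet{li2026} give a unified treatment with this potential, and they avoid the two-case argument for a modified algorithm whose dual objective is made strongly concave. That modification and the extragradient method of \citet{zhang2026} attain faster first-order rates, but they are different algorithms. We know of no earlier analysis of smoothed GDA that dispenses with the envelope.

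\paragraph{Inexact Proximal Point Methods.}
It is a familiar fact that an approximate proximal step nearly decreases a weakly convex objective. It drives the double-loop methods of \citet{davis2019} and \citet{rafique2022}, which solve each subproblem to a prescribed accuracy. The weak convexity of $\Phi$ and the gap $\Phi(x_k)-f(x_k,y_k)$ also appear in the analysis of two-timescale GDA by \citet{lin2020}. Our Lemma~\ref{lem:avg} applies these ideas to a single averaging step, with no accuracy requirement on the iterate.

\paragraph{Zeroth-Order Coordinate/Block Updates.}
Coordinate finite differences go back to \citet{kiefer1952}, and \citet{xu2024} obtained $\cO(d_x/\epsilon^4)$ queries for nonconvex-concave problems by using all coordinates in each step. We handle the random block by the usual expected descent computation for randomized coordinate methods \citep{nesterov2012}.

\section{Preliminaries}
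Norms are Euclidean, $(x)_i$ is the $i$th entry of $x$, $e_i$ is the $i$th coordinate vector, and $\mathcal P_\Y$ is the projection onto $\Y$.

\subsection{Assumptions and Stationarity Measure}
\begin{assumption}\label{as:set}
The set $\Y$ is nonempty, convex and compact, with diameter $D$. Each $f(x,\cdot)$ is concave on $\Y$, and $\Phi\ge\underline f$ for some finite $\underline f$.
\end{assumption}
\begin{assumption}\label{as:smooth}
The function $f$ is differentiable, and $\nabla f$ is $L$-Lipschitz on $\R^{d_x}\times\Y$, where $L>0$.
\end{assumption}
These are Assumptions~2.1 and~2.3 of \citet{jin2025}, except that there $\Y$ is a box and $f$ is affine in $y$. We use their stationarity measure $\|\g(x,y)\|$, where $\g=(\g_x,\g_y)$ is given by
\[
\g_x(x,y)=\nabla_xf(x,y),\qquad
\g_y(x,y)=\frac1\beta\Big(y-\mathcal P_\Y\big[y+\beta\nabla_yf(x,y)\big]\Big),
\]
and $\beta$ is the dual step size.

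The proof calls on three textbook facts \citep[Chapters 1--2]{nesterov2018}. First, Assumption~\ref{as:smooth} gives the quadratic bound
\begin{equation}\label{eq:quad}
\big|f(x',y')-f(x,y)-\ip{\nabla f(x,y)}{(x'-x,\,y'-y)}\big|\le\frac L2\big(\|x'-x\|^2+\|y'-y\|^2\big).
\end{equation}
Second, a differentiable $\mu$-strongly convex function $F$ on $\R^{d_x}$ has a unique minimizer $\hat x$, and for all $x$,
\begin{equation}\label{eq:sc}
\|x-\hat x\|\le\frac{\|\nabla F(x)\|}{\mu},\qquad F(\hat x)\ge F(x)-\frac{\|\nabla F(x)\|^2}{2\mu}.
\end{equation}
Third, the projection is nonexpansive and satisfies
\begin{equation}\label{eq:proj}
\ip{a-\mathcal P_\Y[a]}{v-\mathcal P_\Y[a]}\le0\qquad\text{for all }a\in\R^{d_y},\ v\in\Y.
\end{equation}

\subsection{Zeroth-Order Gradient Estimation}
For a radius $r>0$, the $i$th partial derivative in $x$ is estimated by a forward difference. Taking $(x',y')=(x+re_i,y)$ in \eqref{eq:quad} bounds the error:
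\begin{equation}\label{eq:fd}
\left|\frac{f(x+re_i,y)-f(x,y)}{r}-(\nabla_xf(x,y))_i\right|\le\frac{Lr}{2}.
\end{equation}
For the Lagrangian of \eqref{eq:problem}, the query at $x$ also returns $\nabla_yf(x,y)=c(x)$ exactly.

\section{Zeroth-Order Block Smoothed Gradient Descent Ascent}
We recall the algorithm and then state its convergence guarantees.

\subsection{Algorithm Design}
Fix $p\ge3L$ and put $\mu=p-L$. The regularized objective
\[
H(x,y;z)=f(x,y)+\frac p2\|x-z\|^2
\]
is $\mu$-strongly convex in $x$. Algorithm~\ref{alg} takes one descent ascent step on $H$ and then moves the center $z$ toward the new primal iterate. On problem \eqref{eq:problem}, each iteration costs $b+1$ queries.

\begin{algorithm}[htbp]
\caption{ZOB-SGDA \citep{jin2025}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0\in\R^{d_x}$, $y_0\in\Y$, $z_0=x_0$, horizon $K\ge1$, block size $b$, weight $p$, radii $r_k>0$, step sizes $\alpha,\beta,\gamma>0$.
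\FOR{$k=0,\dots,K-1$}
\STATE Draw a uniformly random $b$-element set $\I_k\subseteq\{1,\dots,d_x\}$, independently of the past.
\STATE $\displaystyle x_{k+1}=x_k-\alpha\sum_{i\in\I_k}\Big(\frac{f(x_k+r_ke_i,y_k)-f(x_k,y_k)}{r_k}+p\,(x_k-z_k)_i\Big)e_i$.
\STATE $y_{k+1}=\mathcal P_\Y[y_k+\beta\nabla_yf(x_k,y_k)]$.
\STATE $z_{k+1}=\gamma x_{k+1}+(1-\gamma)z_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis of ZOB-SGDA}
Recall that $N=d_x/b$. The starting point enters our bounds through
\[
\Delta=2\Phi(x_0)-f(x_0,y_0)-\underline f+\frac{\|\nabla_xf(x_0,y_0)\|^2}{\mu}+\frac L8 .
\]

\begin{theorem}\label{thm:explicit}
Let Assumptions~\ref{as:set} and~\ref{as:smooth} hold, let $p\ge3L$ and $\sum_{k=0}^{K-1}r_k^2\le1/b$, and let
\begin{equation}\label{eq:steps}
\alpha\le\frac1{p+L},\qquad
\beta\le\min\Big\{\frac1{12L},\ \frac{\alpha\mu^2}{48NL^2}\Big\},\qquad
\gamma\le\frac{\alpha p}{25N}.
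\end{equation}
Then the iterates of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:explicit}
\frac1K\sum_{k=0}^{K-1}\E\|\g(x_k,y_k)\|^2\le
\max\Big\{\frac{7p}{\gamma},\ \frac3\beta\Big\}\Big(\frac{\Delta}{K}+\frac{5\gamma^2D^2}{\beta}\Big).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:explicit}. It uses the potential
\begin{equation}\label{eq:V}
V(x,y,z)=H(x,y;z)-2d(y,z)+2\Phi(z),\qquad d(y,z):=\min_{x'\in\R^{d_x}}H(x',y;z).
\end{equation}
With $z$ fixed, a descent ascent step lowers $V$ by an amount quadratic in $\nabla_xH$ and $\g_y$. With $(x,y)$ fixed, an averaging step lowers $V$ by an amount quadratic in $x-z$, at a cost of about $2\gamma$ times the gap $\Phi(x)-f(x,y)$. The gap is essentially linear in $\|\g_y\|$. Young's inequality trades this linear cost against the quadratic gain and leaves the term $\gamma^2D^2/\beta$ in \eqref{eq:explicit}.

Substituting the step sizes of \citet[Theorem~4.1]{jin2025} gives their result, now with a formula for the constant.

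\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:set} and~\ref{as:smooth} hold, let $p\ge3L$ and $\sum_{k=0}^{K-1}r_k^2\le1/b$, and let
\begin{gather*}
\alpha\le\frac1{p+10L+1},\qquad
\beta\le\min\Big\{\frac1{12L},\ \frac{\alpha^2\mu^2}{4L(\sqrt N+\alpha\mu)^2}\Big\},\\
\gamma\le\min\Big\{\frac1{\sqrt{KN}},\ \frac1{36},\ \frac1{768p\beta}\Big\}.
\end{gather*}
Write $\beta=\beta_0/N$ and $\gamma=\gamma_0/\sqrt{KN}$. Then
\[
\min_{0\le k\le K-1}\E\|\g(x_k,y_k)\|\le C\Big(\frac NK\Big)^{1/4},
\]
where
\[
C^2=\frac{25\|\nabla f(x_0,y_0)\|^2}{\alpha p}
+\max\Big\{\frac{7p}{\gamma_0},\ \frac3{\beta_0}\Big\}\Big(\Delta+\frac{5\gamma_0^2D^2}{\beta_0}\Big).
\]
\end{theorem}

\begin{corollary}\label{cor:queries}
In Theorem~\ref{thm:main}, fix $p$ and $\alpha$, and take $\beta$ and $\gamma$ equal to their upper bounds, or to fixed fractions of them. Then $C$ is bounded independently of $K$ and $N$. For every block size and every $\epsilon\in(0,1]$, Algorithm~\ref{alg} applied to \eqref{eq:problem} achieves $\min_{k<K}\E\|\g(x_k,y_k)\|\le\epsilon$ with $\cO(d_x/\epsilon^4)$ queries.
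\end{corollary}

Both statements are proved in Appendix~\ref{app:main}.

\section{Discussions}
First, the dependence of $C$ on $\beta_0$ and $\gamma_0$ is unavoidable. \citet{jin2025} list only upper bounds on the step sizes, and the constant hidden in their $\cO(\cdot)$ also grows when the steps shrink, through the quantity $t_2$ in their proof. Two examples with $d_x=1$ and $\Y=[0,1]$ show why. If $f(x,y)=-y$, $y_0=1$ and $\beta\le1/K$, then $\|\g(x_k,y_k)\|=1$ for all $k<K$. If $f(x,y)=x^2/2$, $L=1$ and $x_0=1$, fix $K$ and let $\gamma$ and the radii tend to zero. The iterates then tend to those of gradient descent on $x^2/2+p(x-1)^2/2$, which stay above $p/(p+1)\ge3/4$.

Second, giving up the envelope costs little. The initial potential contains $\Phi(x_0)$ in place of the smaller value of the envelope at $x_0$. We also need $\gamma\le\alpha p/(25N)$, which in Theorem~\ref{thm:main} is automatic unless $K=\cO(N)$, where the claimed rate is trivial. The dependence on $L$ and $D$ is unharmed. For $p=3L$, $\alpha=1/(4L)$ and $\beta=1/(48NL)$, the right side of \eqref{eq:explicit} is of order $L\Delta/(\gamma K)+NL^2D^2\gamma$. For small $\epsilon$, a suitable $\gamma$ gives $K=\cO(NL^3D^2\Delta/\epsilon^4)$. At $N=1$ this has the form of the first-order bound for smoothed GDA in \citet{li2026}, up to the definition of the initial gap.

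Third, concavity and the diameter $D$ are used only to bound the gap in Lemma~\ref{lem:dual}. Suppose instead that $\Phi(x)-f(x,y)\le\kappa\|\g_y(x,y)\|^2$ everywhere, and add the condition $6\kappa\gamma/(1-\gamma)\le\beta$. Then \eqref{eq:gapcost} below holds without its last term, so \eqref{eq:explicit} holds with $D$ replaced by $0$. This is a block zeroth-order counterpart of the $\cO(\epsilon^{-2})$ rate of \citet{yang2022} under a Polyak--\L{}ojasiewicz condition.

\section{Conclusion}
We have reproved the $\cO(d_x/\epsilon^4)$ query bound for ZOB-SGDA from the quadratic bound, strong convexity and the projection inequality. The simplification comes from measuring the progress of the averaged iterate by $\Phi$ itself. It would be interesting to know whether the same substitution shortens the analyses of the stochastic and accelerated variants of smoothed GDA.

\newpage
\begin{center}{\LARGE\bfseries Appendices}\end{center}
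\appendix

\section{Proof of Theorem~\ref{thm:explicit}}\label{app:explicit}
Set $z_{-1}=x_0$, so that $z_k=\gamma x_k+(1-\gamma)z_{k-1}$ holds for $k=0$ as well. Fix $k<K$ and abbreviate
\[
(x,y,z)=(x_k,y_k,z_k),\qquad (x^+,y^+)=(x_{k+1},y_{k+1}),\qquad z^-=z_{k-1}.
\]
With $\g_x$ and $\g_y$ evaluated at $(x,y)$, define
\begin{gather*}
s=x-z,\qquad u=\nabla_xH(x,y;z)=\g_x+ps,\qquad w=y^+-y=-\beta\g_y,\\
A=\ip{\nabla_yf(x,y)}{w},\qquad \Gamma=\Phi(x)-f(x,y),\qquad \hat x=\arg\min H(\cdot,y;z).
\end{gather*}
These six quantities are determined by $\I_0,\dots,\I_{k-1}$, and $\E_k$ denotes expectation conditional on those blocks. The iterates take finitely many values, so all expectations are finite. By \eqref{eq:sc} and $p\ge3L$,
\begin{equation}\label{eq:close}
\|x-\hat x\|\le\|u\|/\mu,\qquad L\le\mu/2 .
\end{equation}
Finally, let $\tau=\gamma/(1-\gamma)$. The update of $z$ and the conditions \eqref{eq:steps}, which imply $\alpha p\le1$ and $\gamma\le1/25$, give
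\begin{equation}\label{eq:tau}
z^-=z-\tau s,\qquad \gamma\le\tau\le\frac{25}{24}\gamma\le\frac{\alpha p}{24N}\le\frac1{24}.
\end{equation}

\subsection{Supporting Lemmas for Theorem~\ref{thm:explicit}}

\begin{lemma}[Dual step]\label{lem:dual}
We have $A\ge\|w\|^2/\beta=\beta\|\g_y\|^2$ and $\Gamma\le A+D\|\g_y\|$.
\end{lemma}
\begin{proof}
By \eqref{eq:proj}, $\ip{\nabla_yf(x,y)}{v-y^+}\le\ip{w}{v-y^+}/\beta$ for every $v\in\Y$. The choice $v=y$ gives the first claim. For the second, concavity gives, for every $v\in\Y$,
\[
f(x,v)-f(x,y)\le A+\ip{\nabla_yf(x,y)}{v-y^+}\le A+D\|w\|/\beta.\qedhere
\]
\end{proof}

\begin{lemma}[Averaging step]\label{lem:avg}
We have
\[
V(x,y,z)-V(x,y,z^-)\le2\tau\Gamma+\frac{2\tau}{p}\|u\|^2-\frac{p\tau}{6}\|s\|^2 .
\]
\end{lemma}
\begin{proof}
We treat the three terms of \eqref{eq:V} in turn. Since $x-z^-=(1+\tau)s$,
\begin{equation}\label{eq:avgH}
H(x,y;z)-H(x,y;z^-)=-\Big(p\tau+\frac{p\tau^2}{2}\Big)\|s\|^2 .
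\end{equation}
Next, use $\hat x$ as a trial point for $d(y,z^-)$. The optimality condition $p(\hat x-z)=-\nabla_xf(\hat x,y)$ gives
\begin{equation}\label{eq:avgd}
d(y,z^-)-d(y,z)\le\frac p2\big(\|\hat x-z+\tau s\|^2-\|\hat x-z\|^2\big)
=-\tau\ip{\nabla_xf(\hat x,y)}{s}+\frac{p\tau^2}{2}\|s\|^2 .
\end{equation}
For the last term, let $v\in\Y$ maximize $f(z,\cdot)$ and put $q=\nabla_xf(z,v)$. Three applications of \eqref{eq:quad} give
\begin{align*}
\Phi(z^-)\ge f(z^-,v)&\ge\Phi(z)-\tau\ip{q}{s}-\tfrac L2\tau^2\|s\|^2,\\
\Phi(x)\ge f(x,v)&\ge\Phi(z)+\ip{q}{s}-\tfrac L2\|s\|^2,\\
\Phi(z)\ge f(z,y)&\ge f(x,y)-\ip{\nabla_xf(x,y)}{s}-\tfrac L2\|s\|^2 .
\end{align*}
Adding $\tau$ times the second and third lines to the first eliminates $q$ and leaves
\begin{equation}\label{eq:avgPhi}
\Phi(z)-\Phi(z^-)\le\tau\Gamma+\tau\ip{\nabla_xf(x,y)}{s}+\Big(L\tau+\frac{L\tau^2}{2}\Big)\|s\|^2 .
\end{equation}
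Now add \eqref{eq:avgH} to twice \eqref{eq:avgd} and twice \eqref{eq:avgPhi}, and divide by $\tau$:
\[
\frac{V(x,y,z)-V(x,y,z^-)}{\tau}\le2\Gamma+2\ip{\nabla_xf(x,y)-\nabla_xf(\hat x,y)}{s}
-\Big(p-2L-\Big(\frac p2+L\Big)\tau\Big)\|s\|^2 .
\]
By \eqref{eq:close}, the middle term is at most $\|u\|\|s\|\le\frac2p\|u\|^2+\frac p8\|s\|^2$. Also $p-2L\ge\frac p3$ and $(\frac p2+L)\tau\le\frac p{24}$. The claim follows from $\frac13-\frac18-\frac1{24}=\frac16$.
\end{proof}

\begin{lemma}[Descent ascent step]\label{lem:gda}
We have
\[
\E_kV(x^+,y^+,z)-V(x,y,z)\le-\frac{3\alpha}{8N}\|u\|^2-\frac23A+\frac{Lbr_k^2}{8}.
\]
\end{lemma}
\begin{proof}
The term $\Phi(z)$ does not change. By \eqref{eq:fd}, $x^+-x=-\alpha\sum_{i\in\I_k}((u)_i+\xi_i)e_i$ with $|\xi_i|\le Lr_k/2$. From \eqref{eq:quad} and $p+L\le1/\alpha$,
\begin{align*}
H(x^+,y^+;z)-H(x,y;z)&\le\ip{u}{x^+-x}+\frac1{2\alpha}\|x^+-x\|^2+A+\frac L2\|w\|^2\\
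&=\frac\alpha2\sum_{i\in\I_k}\big(\xi_i^2-(u)_i^2\big)+A+\frac L2\|w\|^2 .
\end{align*}
Each coordinate lies in $\I_k$ with probability $1/N$, and $\alpha L\le1$. Hence
\begin{equation}\label{eq:gdaH}
\E_kH(x^+,y^+;z)-H(x,y;z)\le-\frac{\alpha}{2N}\|u\|^2+\frac{Lbr_k^2}{8}+A+\frac L2\|w\|^2 .
\end{equation}
Since $\nabla_xH(\hat x,y;z)=0$, we have $\|\nabla_xH(\hat x,y^+;z)\|\le L\|w\|$. Apply \eqref{eq:sc} to $H(\cdot,y^+;z)$ at the point $\hat x$, and then use \eqref{eq:quad} and \eqref{eq:close}:
\begin{align}
d(y^+,z)-d(y,z)&\ge f(\hat x,y^+)-f(\hat x,y)-\frac{L^2}{2\mu}\|w\|^2\notag\\
&\ge\ip{\nabla_yf(\hat x,y)}{w}-\frac{3L}{4}\|w\|^2
\ge A-\frac L\mu\|u\|\|w\|-\frac{3L}{4}\|w\|^2 .\label{eq:gdad}
\end{align}
Subtracting twice \eqref{eq:gdad} from \eqref{eq:gdaH} yields
\[
\E_kV(x^+,y^+,z)-V(x,y,z)\le-\frac{\alpha}{2N}\|u\|^2-A+\frac{Lbr_k^2}{8}+\frac{2L}{\mu}\|u\|\|w\|+2L\|w\|^2 .
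\]
By Young's inequality, the two bounds on $\beta$ in \eqref{eq:steps}, and Lemma~\ref{lem:dual}, the last two terms sum to at most
\[
\frac{\alpha}{8N}\|u\|^2+\Big(\frac{8NL^2}{\alpha\mu^2}+2L\Big)\|w\|^2
\le\frac{\alpha}{8N}\|u\|^2+\frac{\|w\|^2}{3\beta}
\le\frac{\alpha}{8N}\|u\|^2+\frac A3.\qedhere
\]
\end{proof}

\subsection{Formal Proof of Theorem~\ref{thm:explicit}}
Let $V_k=V(x_k,y_k,z_{k-1})$. The lag in the last argument pairs each descent ascent step with the averaging step before it, so that both are estimated at the same point $(x_k,y_k,z_k)$.

\textbf{Step 1: Bound the potential.}
At any point $(x,y,z)$ we have $d(y,z)\le H(x,y;z)$ and $d(y,z)\le H(z,y;z)=f(z,y)\le\Phi(z)$. Therefore $V(x,y,z)\ge\Phi(z)\ge\underline f$. At the start, \eqref{eq:sc} gives $d(y_0,x_0)\ge f(x_0,y_0)-\|\nabla_xf(x_0,y_0)\|^2/(2\mu)$. Hence
\begin{equation}\label{eq:range}
V_0-\E V_K\le V_0-\underline f\le\Delta-L/8 .
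\end{equation}

\textbf{Step 2: Bound the one-step drift.}
Lemma~\ref{lem:dual}, the bound $\tau\le1/24$ and Young's inequality give
\begin{equation}\label{eq:gapcost}
2\tau\Gamma\le\frac A{12}+\frac\beta4\|\g_y\|^2+\frac{4\tau^2D^2}{\beta}\le\frac A3+\frac{5\gamma^2D^2}{\beta}.
\end{equation}
Add Lemmas~\ref{lem:avg} and~\ref{lem:gda}, and use \eqref{eq:gapcost} together with $\frac{3\alpha}{8N}\ge\frac{3\tau}{p}$, which follows from \eqref{eq:tau}:
\[
\E_kV_{k+1}-V_k\le-\frac\tau p\Big(\|u\|^2+\frac16\|ps\|^2\Big)-\frac A3+\frac{5\gamma^2D^2}{\beta}+\frac{Lbr_k^2}{8}.
\]
By the Cauchy--Schwarz inequality, $\|\g_x\|^2=\|u-ps\|^2\le7\big(\|u\|^2+\frac16\|ps\|^2\big)$. Since $\tau\ge\gamma$ and $A\ge\beta\|\g_y\|^2$, we obtain
\begin{equation}\label{eq:drift}
\min\Big\{\frac{\gamma}{7p},\ \frac\beta3\Big\}\|\g(x_k,y_k)\|^2\le V_k-\E_kV_{k+1}+\frac{5\gamma^2D^2}{\beta}+\frac{Lbr_k^2}{8}.
\end{equation}

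\textbf{Step 3: Sum over the iterations.}
Take expectations in \eqref{eq:drift} and sum over $k=0,\dots,K-1$. By \eqref{eq:range} and $b\sum_kr_k^2\le1$, the right sides add up to at most $\Delta+5K\gamma^2D^2/\beta$. Dividing by $K\min\{\gamma/(7p),\beta/3\}$ gives \eqref{eq:explicit}.\qed

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:queries}}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\sqrt{N/K}>\alpha p/25$, the initial point already satisfies the claim, because nonexpansiveness of the projection gives
\[
\|\g(x_0,y_0)\|^2\le\|\nabla f(x_0,y_0)\|^2\le C^2\sqrt{N/K}.
\]
Otherwise $N\le K$, and the conditions \eqref{eq:steps} hold. Indeed, $\alpha\le1/(p+L)$, $\beta\le1/(12L)$ and $\alpha L\le1/13$, while
\[
\beta\le\frac{\alpha^2\mu^2}{4LN}\le\frac{\alpha\mu^2}{52NL^2},\qquad
\gamma\le\frac1N\sqrt{\frac NK}\le\frac{\alpha p}{25N}.
\]
Substitute $\beta=\beta_0/N$ and $\gamma=\gamma_0/\sqrt{KN}$ into \eqref{eq:explicit}. Since $N\le\sqrt{KN}$,
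\[
\frac1K\sum_{k=0}^{K-1}\E\|\g(x_k,y_k)\|^2\le
\max\Big\{\frac{7p}{\gamma_0},\ \frac3{\beta_0}\Big\}\frac{\sqrt{KN}}{K}\Big(\Delta+\frac{5\gamma_0^2D^2}{\beta_0}\Big)\le C^2\sqrt{\frac NK}.
\]
Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:queries}]
Since $\alpha\mu\le1\le\sqrt N$, the upper bound on $\beta$ is at least $\alpha^2\mu^2/(16LN)$. Since $\beta\le1/(12L)$, the upper bound on $\gamma$ is at least $L/(64p\sqrt{KN})$. Thus $\beta_0$ and $\gamma_0$ are bounded away from zero, and $\gamma_0\le1$. It follows that $C\le C_*$ for some $C_*$ independent of $K$ and $N$. The horizon $K=\lceil C_*^4N/\epsilon^4\rceil$ achieves accuracy $\epsilon$, and the number of queries is
\[
(b+1)K\le2bK\le2C_*^4d_x/\epsilon^4+2d_x.\qedhere
\]
\end{proof}

\end{document}
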